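\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{tcolorbox}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\ve{\varepsilon}
\def\lu{\underline{\lambda}}
\def\lo{\overline{\lambda}}
\DeclareMathOperator{\gph}{gph}

\begin{document}

\title{Simple Bilevel and Simple MPEC Problems:\\ Convergence of the Iterates without Boundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dempe, Dinh, Dutta and Pandit proved that an inexact proximal penalization scheme approaches the solution set of a simple bilevel or simple MPEC problem if this set is bounded and, for the MPEC, the lower level map is monotone plus. We remove both assumptions and prove that the iterates converge to a single solution. The upper level objective is any finite convex function. If the lower level is a subanalytic maximal monotone operator, the penalty parameters $\ve_k=1/(k+1)$ always work. For an arbitrary maximal monotone operator there are suitable parameters depending only on that operator. For subanalytic data we also determine all nonincreasing, nonsummable, vanishing parameter sequences that guarantee convergence. With $p^*=\inf\{p:\sum\ve_k^p<\infty\}$, they are those with $p^*=1$ if the solution set may be unbounded, and those with $p^*\in\{1,\infty\}$ if it is bounded.
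\end{abstract}

\section{Introduction}

This article concerns the algorithms proposed by Dempe, Dinh, Dutta and Pandit \cite{DDDP} for the simple bilevel problem (SBP) and the simple MPEC problem (SMPEC). Our aim is to decide when their iterates converge to a solution. Both problems have the form
\begin{equation}\label{P}
\min f(x)\quad\mbox{subject to}\quad x\in S_0:=A^{-1}(0),
\end{equation}
where $f:\R^n\to\R$ is convex and $A:\R^n\rightrightarrows\R^n$ is maximal monotone. Let $C$ be a nonempty closed convex set. For (SBP) one takes $A=\partial g+N_C$ with $g:\R^n\to\R$ convex, and then $S_0=\arg\min_Cg$. For (SMPEC) one takes $A=F+N_C$ with $F:\R^n\to\R^n$ continuous and monotone, and then $S_0$ is the solution set of the variational inequality VI$(F,C)$. We denote the solution set of \eqref{P} by $S_1$ and its optimal value by $f^*$.

The $k$-th iteration in \cite{DDDP} is an inexact proximal step for $A+\ve_k\partial f$, where $\ve_k\downarrow0$ and $\sum\ve_k=\infty$. Theorems 2.1 and 4.1 of that paper conclude that $d(x_k,S_1)\to0$. In both theorems $f$ is bounded below and $S_1$ is nonempty and bounded. The second also requires that $f$ be coercive and that $F$ be \emph{monotone plus}, which means that $\langle F(x)-F(y),x-y\rangle=0$ implies $F(x)=F(y)$. The authors ask whether the last assumption can be removed, and whether set-valued maps can be treated without paramonotonicity.

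We answer both questions. Our main result, Theorem \ref{main}, also removes boundedness and gives convergence of $\{x_k\}$ itself. For subanalytic data the deciding quantity is
\[
p^*:=\inf\Big\{p>0:\ \sum_k\ve_k^p<\infty\Big\}\in[1,\infty].
\]
The table shows whether a nonincreasing sequence $\{\ve_k\}$ guarantees convergence to a solution on all subanalytic problems of the indicated class (Theorem \ref{class}).
\begin{center}
\begin{tabular}{l|ccc}
 & $p^*=1$ & $1<p^*<\infty$ & $p^*=\infty$\\
typical $\ve_k$ & $1/k$ & $k^{-\delta}$, $0<\delta<1$ & $1/\log k$\\ \hline
$S_1$ nonempty & yes & no & no\\
$S_1$ nonempty and bounded & yes & no & yes
\end{tabular}
\end{center}

We now collect the tools we need. We write $B(z,\rho)$ for a closed ball and $P_K$ for the projection onto a closed convex set $K$. The resolvent $J=(I+A)^{-1}$ is everywhere defined and firmly nonexpansive \cite{BC}. The \emph{residual} $r(x):=\|x-Jx\|$ is therefore continuous, vanishes exactly on the closed convex set $S_0$, and satisfies
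\begin{equation}\label{res}
\|Jx-z\|\le\|x-z\|\quad(z\in S_0),\qquad r(x)\le d(x,S_0).
\end{equation}
Since $f$ is finite, it is Lipschitz on bounded sets and $A+\ve\partial f$ is maximal monotone for $\ve>0$. We also use the following elementary fact.
\begin{enumerate}
\item[(Q)] If $h_k,a_k,b_k\ge0$, $h_{k+1}+a_k\le h_k+b_k$ and $\sum b_k<\infty$, then $\{h_k\}$ converges and $\sum a_k<\infty$.
\end{enumerate}

The word \emph{definable} will mean definable in the o-minimal structure $\R_{\rm an}$. A subset of a Euclidean space is \emph{subanalytic} if its intersection with every ball is definable, and a function or operator is subanalytic if its graph is. Semialgebraic maps and real analytic maps on $\R^n$ are examples. The following facts can be found in \cite{DM}.
\begin{enumerate}
\item[(D1)] Sets obtained from definable sets by first order formulas are definable. A definable multifunction with nonempty values has a definable selection.
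\item[(D2)] A definable function $\beta:(0,a)\to\R$ is constant or strictly monotone near $0$. If it is positive near $0$, then there is $N\ge1$ with $\beta(\ve)\ge\ve^N$ for all small $\ve$.
\item[(D3)] (\L ojasiewicz inequality) If $\phi_1,\phi_2\ge0$ are continuous definable functions on a compact set and $\phi_1$ vanishes wherever $\phi_2$ does, then $\phi_1\le c\,\phi_2^\alpha$ for some $c>0$ and $\alpha\in(0,1]$.
\end{enumerate}
If $C$, $g$ and $F$ are subanalytic, then so are $\partial g+N_C$ and $F+N_C$. Indeed, $g$, $\partial g$ and $F$ are locally bounded, and by convexity the inequalities defining a subgradient or a normal at $x$ need only be tested on $B(x,1)$.

\medskip
Earlier work falls into two groups. The first proves $d(x_k,S_1)\to0$ under a boundedness assumption. Besides \cite{DDDP}, it includes Cabot \cite{Cabot}, Solodov \cite{Solodov} and Latafat et al.\ \cite{LTVP} for (SBP), and Ogura and Yamada \cite{OY} for problems over a bounded fixed point set. Our Theorem \ref{dist} is of this type and serves as a preparation.

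The second group proves convergence of the iterates under a summability condition that goes back to Cabot \cite{Cabot} and to Attouch and Czarnecki \cite{AC}. Its operator form is due to Bo\c t and Csetnek \cite{BCs}; see also \cite{ACC}. As stated in \cite{BCCH2}, it reads
\begin{equation}\label{ACcond}
\sum_k\ \sup_{(y,w)\in\gph A}\langle y-z,\ve_kq-w\rangle<\infty\qquad(z\in S_1,\ q\in N_{S_0}(z)).
\end{equation}
The recent theorems on convergence of the iterates in \cite{BCCH,BCH1,BCH2} rest on conditions of this kind. These conditions are global, and they can fail for \emph{every} choice of $\{\ve_k\}$. If $A$ is a nonzero skew-symmetric matrix, every term of \eqref{ACcond} with $q\ne0$ is infinite. Section 5 contains a smooth semialgebraic (SBP) for which \eqref{ACcond} also always fails. Theorem \ref{main} covers both cases. On the other hand, the cited theorems hold in Hilbert spaces and give rates, and on a particular problem they may allow parameters that our sufficient condition does not.

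Global H\"older bounds in terms of a fixed point residual were used for hierarchical problems by Maing\'e and Moudafi \cite{MM}. That such bounds hold on bounded sets for semialgebraic operators is known; see Borwein, Li and Tam \cite{BLT}. Our difficulty is that the iterates are not known to stay in a bounded set. We overcome it with Lemma \ref{key}, which controls a step taken arbitrarily far away by the behaviour of $A$ near one solution.

In Section 2 we state the algorithm and prove this lemma. Section 3 contains the main theorem. Section 4 treats the case $p^*=\infty$, and Section 5 gives the examples that complete the table.

\section{Algorithm for the simple bilevel and simple MPEC problems}

We describe the iteration by one inequality that covers both schemes of \cite{DDDP}. It is modelled on the enlargement of a monotone operator \cite{BIS}, and it allows a relative error in the spirit of Solodov and Svaiter \cite{SS}.

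\begin{tcolorbox}
\noindent{\bf Algorithm for problem \eqref{P}}

Step 0. Fix $\theta\in[0,1)$ and $x_0\in\R^n$.

Step 1. For $k=0,1,\dots$ find $x_{k+1}$ such that $v_k=(x_k-x_{k+1})/\lambda_k$ satisfies, for all $(y,w)\in\gph A$,
\begin{equation}\label{step}
\langle v_k-w,x_{k+1}-y\rangle\ge\ve_k\big(f(x_{k+1})-f(y)\big)-\eta_k-\frac{\theta\lambda_k}{2}\|v_k\|^2 .
\end{equation}
\end{tcolorbox}
\noindent The following hypotheses are in force throughout the article.
\begin{enumerate}
\item[$(H_\ve)$] $\ve_k>0$, $\ve_k\to0$ and $\sum\ve_k=\infty$.
\item[$(H_\lambda)$] $0<\lu\le\lambda_k\le\lo<\infty$.
\item[$(H_\eta)$] $\eta_k\ge0$ and $\sum\eta_k<\infty$.
\end{enumerate}
Monotonicity of $\{\ve_k\}$ is assumed only where we say so.

The \emph{exact iterates} $x_{k+1}=(I+\lambda_k(A+\ve_k\partial f))^{-1}x_k$ satisfy \eqref{step} with no error terms, so Step 1 can always be performed. The (SBP) scheme of \cite{DDDP} takes $x_{k+1}\in C$ with
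\[
v_k\in\partial_{\eta_k^1}(g+\ve_kf)(x_{k+1})+N_C^{\eta_k^2}(x_{k+1}),\qquad \eta^1_k+\eta^2_k\le\eta_k,
\]
where $\partial_\eta$ is the $\eta$-subdifferential and $N_C^\eta=\partial_\eta\delta_C$. For $y\in C$ this gives
\[
\langle v_k,x_{k+1}-y\rangle\ge g(x_{k+1})-g(y)+\ve_k(f(x_{k+1})-f(y))-\eta_k .
\]
Since $g(x_{k+1})-g(y)\ge\langle w,x_{k+1}-y\rangle$ for $w\in Ay$, we obtain \eqref{step}. The (SMPEC) scheme takes $x_{k+1}\in C$ with
\[
v_k\in F(x_{k+1})+\ve_k\partial_{\eta_k^1}f(x_{k+1})+N_C^{\eta_k^2}(x_{k+1}).
\]
The two approximate subgradient inequalities and the monotonicity of $F$ give \eqref{step} with the summable tolerance $\ve_k\eta_k^1+\eta_k^2$. The same holds if $F$ is replaced by a set-valued maximal monotone $T$ such that $T+N_C$ is maximal monotone. This is the case when the relative interiors of ${\rm dom}\,T$ and $C$ meet.

Forward-backward steps are covered as well. Let $A=G+A'$, with $G$ being $1/\ell$-cocoercive and $A'$ maximal monotone. Let $f=f_1+f_2$, with $f_1,f_2$ convex and $\nabla f_1$ being $\ell_1$-Lipschitz. Consider
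\[
x_{k+1}=\big(I+\lambda_k(A'+\ve_k\partial f_2)\big)^{-1}\big(x_k-\lambda_kGx_k-\lambda_k\ve_k\nabla f_1(x_k)\big).
\]
Cocoercivity and the descent lemma give
\begin{align*}
\langle Gx_k-Gy,x_{k+1}-y\rangle&\ge-\tfrac\ell4\|x_{k+1}-x_k\|^2,\\
\langle\nabla f_1(x_k),x_{k+1}-y\rangle&\ge f_1(x_{k+1})-f_1(y)-\tfrac{\ell_1}2\|x_{k+1}-x_k\|^2 .
\end{align*}
If $\lo\ell<2$, then \eqref{step} holds for all large $k$ with $\eta_k=0$ and any fixed $\theta\in(\lo\ell/2,1)$. Thus, in $\R^n$ and for finite $f$, our convergence theorems also apply to the bilevel proximal gradient method \cite[Algorithm 1]{BCCH}.

We say that $x^+$ is a \emph{step from $x$ with parameters $(\lambda,\ve,\eta)$} if $\lambda\ge\lu$, $\ve>0$, $\eta\ge0$ and \eqref{step} holds with these data in place of $x_{k+1},x_k,\lambda_k,\ve_k,\eta_k$. We put
\[
\kappa:=\frac{(1-\theta)\lu}{2(1+\lu)} .
\]
Testing a monotonicity inequality at a resolvent point is a standard device (see \cite[Section 2]{ACC}). In the next lemma we take the resolvent at an arbitrary point of the segment from a feasible point to $x^+$.

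\begin{Lemma}\label{key}
Let $x^+$ be a step from $x$ with parameters $(\lambda,\ve,\eta)$, and let $z\in S_0$. Then
\begin{equation}\label{basic}
\|x^+-z\|^2\le\|x-z\|^2-2\lambda\ve\big(f(x^+)-f(z)\big)+2\lambda\eta .
\end{equation}
Further, let $t\in(0,1]$ and $\hat x=z+t(x^+-z)$, and let $L$ be a Lipschitz constant of $f$ on $B(z,\|\hat x-z\|)$. Then
\begin{equation}\label{master}
\|x^+-z\|^2\le\|x-z\|^2-\frac{2\lambda}{t}\Big[\kappa r(\hat x)^2+\ve\big(f(\hat x)-f(z)-Lr(\hat x)\big)\Big]+4\lambda\eta .
\end{equation}
\end{Lemma}

\begin{proof}
Put $v=(x-x^+)/\lambda$, $e=\eta+\frac{\theta\lambda}2\|v\|^2$, $\Delta=f(x^+)-f(z)$ and
\[
X=\langle v,x^+-z\rangle-\ve\Delta+e .
\]
The choice $(y,w)=(z,0)$ in \eqref{step} shows that $X\ge0$. Expanding $\|x^+-z+\lambda v\|^2$ gives
\begin{equation}\label{D}
D:=\frac{\|x-z\|^2-\|x^+-z\|^2}{2\lambda}=X+\frac{(1-\theta)\lambda}2\|v\|^2+\ve\Delta-\eta ,
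\end{equation}
and \eqref{basic} follows.

Now take $y=J\hat x$ and $w=\hat x-y\in Ay$, and write $r=\|w\|=r(\hat x)$. We have
\[
x^+-y=(1-t)(x^+-z)+w=\frac1t\,w+\frac{1-t}t\,(y-z).
\]
By monotonicity $\langle w,y-z\rangle\ge0$, so $\langle w,x^+-y\rangle\ge r^2/t$. By \eqref{res} and convexity,
\[
f(y)\le f(\hat x)+Lr\le f(z)+t\Delta+Lr,
\]
so $f(x^+)-f(y)\ge(1-t)\Delta-Lr$. Inserting these relations in \eqref{step}, we get
\[
(1-t)X+te+\langle v,w\rangle\ge\frac{r^2}t-\ve Lr .
\]
Since $X\ge0$, $te\le\eta+\frac\lambda2\|v\|^2$ and $\langle v,w\rangle\le\frac12\|v\|^2+\frac{r^2}{2t}$, it follows that
\[
X+\frac{1+\lambda}2\|v\|^2\ge\frac{r^2}{2t}-\ve Lr-\eta .
\]
Multiply this by $2\kappa$. As $2\kappa\le1$ and $2\kappa(1+\lambda)\le(1-\theta)\lambda$, identity \eqref{D} yields
\[
D\ge\frac{\kappa r^2}t-\ve Lr+\ve\Delta-2\eta .
\]
Finally $\Delta\ge(f(\hat x)-f(z))/t$ and $Lr\le Lr/t$, which gives \eqref{master}.
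\end{proof}

\begin{Lemma}\label{compact}
Let $S_1\ne\emptyset$, let $K$ be a compact set disjoint from $S_1$, and let $L\ge0$. There are $\gamma,\bar\ve>0$ such that
\[
\kappa r(x)^2+\ve\big(f(x)-f^*-Lr(x)\big)\ge\gamma\ve\qquad(x\in K,\ 0<\ve\le\bar\ve).
\]
\end{Lemma}

\begin{proof}
The continuous functions $\Phi_j=j\kappa r^2+f-f^*-Lr$ are nondecreasing in $j$. At each $x\in K$ they are eventually positive. This is clear if $r(x)>0$, and if $r(x)=0$, then $x\in S_0\setminus S_1$ and $f(x)>f^*$. By compactness some $\Phi_j$ has a positive lower bound $\gamma$ on $K$. Take $\bar\ve=1/j$.
\end{proof}

\begin{Lemma}\label{descent}
Let $S_1$ be nonempty and bounded, and let $\delta>0$. There are $\gamma,\bar\ve>0$ such that every step with $\ve\le\bar\ve$ and $d(x^+,S_1)\ge\delta$ satisfies
\[
d(x^+,S_1)^2\le d(x,S_1)^2-2\gamma\lambda\ve+4\lambda\eta .
\]
\end{Lemma}

\begin{proof}
Let $L$ be a Lipschitz constant of $f$ on $\{y:d(y,S_1)\le\delta+{\rm diam}\,S_1\}$, and apply Lemma \ref{compact} to $K=\{y:d(y,S_1)=\delta\}$. Put $z=P_{S_1}(x)$. By continuity there is $t\in(0,1]$ with $z+t(x^+-z)\in K$. The claim follows from \eqref{master}, because $1/t\ge1$ and $d(x^+,S_1)\le\|x^+-z\|$.
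\end{proof}

\begin{Theorem}\label{dist}
Let $A$ be maximal monotone and $f:\R^n\to\R$ convex. If $S_1$ is nonempty and bounded, then every sequence generated by the algorithm satisfies $d(x_k,S_1)\to0$.
\end{Theorem}

\begin{proof}
Put $h_k=d(x_k,S_1)^2$, fix $\delta>0$ and take $\gamma,\bar\ve$ from Lemma \ref{descent}. Choose $k_0$ such that $\ve_k\le\bar\ve$ for $k\ge k_0$ and $4\lo\sum_{k\ge k_0}\eta_k\le\delta^2$. Since $\sum\lambda_k\ve_k=\infty$, the lemma forces $h_{k_1}<\delta^2$ for some $k_1\ge k_0$. It also gives $h_{k+1}\le\max\{\delta^2,h_k+4\lo\eta_k\}$ for $k\ge k_0$. Hence $h_k\le2\delta^2$ for all $k\ge k_1$.
\end{proof}

This contains the convergence statements of Theorems 2.1 and 4.1 of \cite{DDDP}. It uses no monotone plus property, coercivity or lower bound on $f$, and no monotonicity of $\{\ve_k\}$.

\section{Convergence for possibly unbounded solution sets}

For $z\in S_0$ and $s\ge0$ define
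\[
\omega_z(s):=\max_{x\in B(z,1)}\big\{s\,d(x,S_0)-r(x)^2\big\}.
\]
This function is nonnegative and nondecreasing, and it does not involve $f$. It will play the role of the summand in \eqref{ACcond}. Unlike that summand, it is always finite and of order $o(s)$.

\begin{Lemma}\label{omega}
\begin{enumerate}[(i)]
\item As $s\downarrow0$ we have $\omega_z(s)/s\to0$, uniformly for $z$ in bounded subsets of $S_0$.
\item If $d(x,S_0)\le c\,r(x)^\alpha$ on $B(z,1)$ with $\alpha\in(0,1]$, then $\omega_z(s)\le(cs)^{2/(2-\alpha)}$.
\item If $A$ is subanalytic, a bound as in (ii) holds at each $z\in S_0$. If $\gph A$ is a finite union of polyhedra, it holds with $\alpha=1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Fix $R,\delta>0$. There is $\mu>0$ such that $r^2\ge\mu$ on the compact set $\{x\in B(0,R+1):d(x,S_0)\ge\delta\}$. Since $d(\cdot,S_0)\le1$ on $B(z,1)$, for $\|z\|\le R$ and $s\le\mu$ we get $\omega_z(s)\le\max\{s\delta,s-\mu\}=s\delta$.

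(ii) The number $csr^\alpha-r^2$ is positive only if $r<(cs)^{1/(2-\alpha)}$, and it is then at most $(cs)^{2/(2-\alpha)}$.

(iii) Both $J$ and $P_{S_0}$ map $B(z,1)$ into itself. Hence the restrictions of $r$ and $d(\cdot,S_0)$ to this ball are determined by a bounded part of $\gph A$. If $A$ is subanalytic they are definable, and (D3) applies. In the polyhedral case the graph of $(I-J)^{-1}$ is a finite union of polyhedra. By Robinson's theorem \cite{Rob}, such a multifunction is upper Lipschitz at each point. Thus $d(x,S_0)\le c\,r(x)$ whenever $r(x)$ is below some positive threshold. Since $d(\cdot,S_0)\le1$ on $B(z,1)$, the bound holds on this ball with a larger $c$.
\end{proof}

\begin{Theorem}\label{general}
Let $A$ be maximal monotone and $f:\R^n\to\R$ convex. Suppose that there is a point $z\in S_1$ such that
\begin{equation}\label{local}
\sum_k\omega_z(c\,\ve_k)<\infty\qquad\mbox{for every }c>0 .
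\end{equation}
Then every sequence generated by the algorithm converges to a point of $S_1$.
\end{Theorem}

\begin{proof}
{\bf Step 1: the sequence is bounded.} Let $L>0$ be a Lipschitz constant of $f$ on $B(z,1)$, and put
\[
R_k=\max\{1,\|x_{k+1}-z\|\},\qquad\hat x_k=z+\frac{x_{k+1}-z}{R_k},\qquad d_k=d(\hat x_k,S_0).
\]
The points $\hat x_k$ and $P_{S_0}(\hat x_k)$ lie in $B(z,1)$, and $f\ge f^*$ at the second one. Hence $f(\hat x_k)-f^*\ge-Ld_k$, and so
\[
f(\hat x_k)-f^*\ge|f(\hat x_k)-f^*|-2Ld_k .
\]
Apply \eqref{master} with $t=1/R_k$. Since $r(\hat x_k)\le d_k$, the bracket there is at least
\[
\ve_k|f(\hat x_k)-f^*|+\kappa r(\hat x_k)^2-3L\ve_kd_k\ \ge\ \ve_k|f(\hat x_k)-f^*|-b_k,
\]
where $b_k=\kappa\,\omega_z(3L\ve_k/\kappa)$ is summable by \eqref{local}. Therefore
\begin{equation}\label{gron}
\|x_{k+1}-z\|^2+2\lu R_k\ve_k|f(\hat x_k)-f^*|\le\|x_k-z\|^2+2\lo R_kb_k+4\lo\eta_k .
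\end{equation}
Let $M_N=\max_{k\le N}R_k$. Summing \eqref{gron} up to an index at which this maximum is attained, we find
\[
M_N^2\le1+\|x_0-z\|^2+2\lo M_N\sum_kb_k+4\lo\sum_k\eta_k .
\]
Thus $\{M_N\}$ is bounded, and so is $\{x_k\}$.

{\bf Step 2: $\|x_k-z'\|$ converges for every $z'\in S_1$.} We now know that $\sum R_kb_k<\infty$. By \eqref{gron} and (Q), $\sum R_k\ve_k|f(\hat x_k)-f^*|<\infty$. Convexity gives $f^*-f(x_{k+1})\le R_k(f^*-f(\hat x_k))$, and hence
\[
\sum_k\ve_k\max\{f^*-f(x_{k+1}),0\}<\infty .
\]
The claim follows from (Q) and \eqref{basic}, applied at $z'$.

{\bf Step 3: some cluster point lies in $S_1$.} Otherwise a tail of $\{x_k\}$ lies in a compact set $K$ disjoint from $S_1$. Let $L'$ be a Lipschitz constant of $f$ on a ball centred at $z$ that contains the sequence. Lemma \ref{compact} with $L'$, and \eqref{master} with $t=1$, give
\[
\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\gamma\lu\ve_k+4\lo\eta_k
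\]
for large $k$. This contradicts $\sum\ve_k=\infty$.

Let $\bar x\in S_1$ be a cluster point. By Step 2 the sequence $\|x_k-\bar x\|$ converges, and its limit must be $0$.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{main}
Let $A$ be maximal monotone. Consider the following assertion about a sequence $\{\ve_k\}$ satisfying $(H_\ve)$.
\begin{enumerate}
\item[$(*)$] For every convex $f:\R^n\to\R$ with $S_1\neq\emptyset$, every sequence generated by the algorithm converges to a point of $S_1$.
\end{enumerate}
\begin{enumerate}[(a)]
\item If $A$ is subanalytic, then $(*)$ holds whenever $p^*=1$. In particular it holds for $\ve_k=1/(k+1)$.
\item If $\gph A$ is a finite union of polyhedra, then $(*)$ holds whenever $\sum\ve_k^2<\infty$.
\item For arbitrary $A$ there is a nonincreasing sequence satisfying $(H_\ve)$, depending only on $A$, for which $(*)$ holds.
\end{enumerate}
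\end{Theorem}

\begin{proof}
We may assume that $S_0\ne\emptyset$, and it suffices to verify \eqref{local} at each $z\in S_0$. In case (a), Lemma \ref{omega} gives $\omega_z(s)=O(s^p)$ with $p=2/(2-\alpha)>1$, and $\sum\ve_k^p<\infty$. In case (b) the same holds with $p=2$.

For (c), use Lemma \ref{omega}(i) to choose $1\ge s_1>s_2>\dots$ tending to $0$ such that
\[
\omega_z(js_j)\le2^{-j}s_j\qquad(z\in S_0,\ \|z\|\le j).
\]
Let $\{\ve_k\}$ consist of consecutive blocks, the $j$-th of which repeats $s_j$ exactly $\lceil1/s_j\rceil$ times. Each block has its sum in $[1,2]$, so $(H_\ve)$ holds. For $j\ge\max\{c,\|z\|\}$ the $j$-th block contributes at most $2^{1-j}$ to the series in \eqref{local}.
\end{proof}

Part (b) applies to $F(x)=Mx+q$ on a polyhedron $C$ whenever $M$ is monotone. This includes the skew-symmetric case raised in the conclusion of \cite{DDDP}.

\section{Very slowly vanishing penalty parameters}

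When $p^*=\infty$, a power bound on $\omega_z$ no longer yields \eqref{local}. We compare the iterates instead with a moving zero of $A+\ve\partial f$. Comparison with a path of finite length goes back to Attouch and Cominetti \cite{ACo}, who worked under strong convexity. Here the zeros need not be unique, and we choose the path according to the cluster points of the sequence.

\begin{Lemma}\label{anchor}
Let $\{x_k\}$ be bounded, let $\sum\|z_{k+1}-z_k\|<\infty$ and let $z=\lim z_k$. Suppose that
\[
\|x_{k+1}-z_k\|^2+a_k\le\|x_k-z_k\|^2+b_k,
\]
where $a_k,b_k\ge0$ and $\sum b_k<\infty$. Then $\|x_k-z\|$ converges and $\sum a_k<\infty$.
\end{Lemma}

\begin{proof}
By boundedness there is $c$ with $\|x_{k+1}-z_{k+1}\|^2\le\|x_{k+1}-z_k\|^2+c\|z_{k+1}-z_k\|$. Apply (Q) to $h_k=\|x_k-z_k\|^2$ and use $z_k\to z$.
\end{proof}

\begin{Theorem}\label{slow}
Let $A$ and $f$ be subanalytic, and let $S_1$ be nonempty and bounded. If $\{\ve_k\}$ is nonincreasing and $p^*=\infty$, then every sequence generated by the algorithm converges to a point of $S_1$.
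\end{Theorem}

\begin{proof}
By Theorem \ref{dist} the sequence is bounded and its compact set $\Omega$ of cluster points lies in $S_1$. Let $Z$ be the set of all $z\in\R^n$ for which $\|x_k-z\|$ converges. It is closed, because the functions $z\mapsto\|x_k-z\|$ are all $1$-Lipschitz. It suffices to show that $\Omega\cap Z\neq\emptyset$. Put
\[
A_\ve=A+\ve\partial f,\qquad J_\ve=(I+A_\ve)^{-1},\qquad r_\ve(x)=\|x-J_\ve x\| .
\]

{\bf Step 1: $(\ve,x)\mapsto r_\ve(x)$ is definable on $(0,1]\times B$ for every ball $B$.} Fix $z\in S_0$ and $\bar u\in\partial f(z)$. Then $J_\ve(z+\ve\bar u)=z$, so $J_\ve x$ is bounded on $(0,1]\times B$. The point $y=J_\ve x$ is characterized by $x=y+w+\ve u$ with $w\in Ay$ and $u\in\partial f(y)$. As $\partial f$ is locally bounded, $y$, $u$ and $w$ all stay in bounded sets. The claim follows from (D1).

{\bf Step 2.} \emph{Let $K$ be a compact definable set containing a zero of $A_\ve$ for all small $\ve>0$. Then $K\cap Z\ne\emptyset$ and}
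\begin{equation}\label{sumres}
\sum_kr_{\ve_k}(x_{k+1})^2<\infty .
\end{equation}
Indeed, by (D1) we can select such zeros $\zeta(\ve)\in K$ definably. By (D2) the coordinates of $\zeta$ are monotone near $0$. They are also bounded, and $\{\ve_k\}$ is nonincreasing. Hence the points $z_k=\zeta(\ve_k)$, defined for large $k$, satisfy $\sum\|z_{k+1}-z_k\|<\infty$, and their limit lies in $K$.

For $w\in Ay$ and $u\in\partial f(y)$, inequality \eqref{step} and the subgradient inequality give
\[
\langle v_k-w-\ve_ku,x_{k+1}-y\rangle\ge-\eta_k-\frac{\theta\lambda_k}2\|v_k\|^2 .
\]
So $x_{k+1}$ is also a step for the problem with operator $A_{\ve_k}$ and objective $0$. For that problem, \eqref{master} with $t=1$ and $L=0$ reads
\[
\|x_{k+1}-z_k\|^2+2\kappa\lambda_k\,r_{\ve_k}(x_{k+1})^2\le\|x_k-z_k\|^2+4\lambda_k\eta_k .
\]
Both assertions now follow from Lemma \ref{anchor}.

{\bf Step 3: \eqref{sumres} holds.} The set $U=\{x:d(x,S_1)\le1\}$ is compact and convex. By Lemma \ref{descent} with $\delta=1$ and $\eta=0$, the continuous map $(I+\lu A_\ve)^{-1}$ sends $U$ into itself when $\ve$ is small. By Brouwer's theorem $A_\ve$ then has a zero in $U$. Apply Step 2 to a ball containing $U$.

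{\bf Step 4.} Suppose that $\Omega\cap Z=\emptyset$. Cover $\Omega$ by the interiors of finitely many closed balls that miss $Z$. Their union $K$ is compact and definable, and it contains $x_k$ for all large $k$. The function $\beta(\ve)=\min_{x\in K}r_\ve(x)$ is nonnegative and definable. By (D2), it is either identically zero or positive near $0$. Step 2 excludes the first case, since $K\cap Z=\emptyset$. Thus, by (D2) again, there is $N$ such that
\[
r_{\ve_k}(x_{k+1})\ge\beta(\ve_k)\ge\ve_k^N
\]
for large $k$. Then \eqref{sumres} gives $\sum\ve_k^{2N}<\infty$, contradicting $p^*=\infty$.
\end{proof}

\section{Characterization of the admissible penalty parameters}

We now show that convergence can fail in each remaining case of the table. In the first example the iterates do not even approach the feasible set.

\begin{Proposition}\label{escape}
Let $\{\ve_k\}$ be nonincreasing with $1<p^*\le\infty$. There are nonnegative, differentiable, semialgebraic convex functions $f,g$ on $C=\R^2$ such that $S_1=S_0$ is a half-line and the exact iterates satisfy $\limsup_kd(x_k,S_0)\ge1$ for every starting point.
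\end{Proposition}

\begin{proof}
Choose $p>1$ with $\sum\ve_k^p=\infty$, and then $0<\nu<1-1/p$. Since $\sum N^{(\nu-1)p}<\infty$, we have $\ve_N\ge N^{\nu-1}$ for infinitely many $N$. For these $N$,
\[
\sigma_N:=\sum_{k<N}\ve_k\ge N^\nu .
\]
Take an even integer $m>1/\nu$ and put
\[
g(u,y)=\big((u^m+y^m)^{1/m}-u\big)^2,\qquad f(u,y)=(y-1)^2 .
\]
The function $g$ is the square of a nonnegative convex function, so it is convex. It is smooth away from the origin and positively homogeneous of degree two, so it is differentiable everywhere. We have $S_1=S_0=\{(u,0):u\ge0\}$ and $g(U,1)\le U^{2-2m}$ for $U>0$.

Let $a=(U,1)$. The exact iterates satisfy $v_k\in\partial(g+\ve_kf)(x_{k+1})$. Since $f(a)=0$ and $g\ge0$, this gives
\[
\|x_{k+1}-a\|^2\le\|x_k-a\|^2+2\lambda_k\big(g(a)-\ve_kf(x_{k+1})\big).
\]
Summation yields
\begin{equation}\label{far}
2\lu\sum_{k<N}\ve_kf(x_{k+1})\le\|x_0-(U,1)\|^2+2\lo N\,g(U,1).
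\end{equation}
With $U=N^{1/(2m)}$ the right-hand side is $O(N^{1/m})$, which is $o(\sigma_N)$ along the chosen $N$. Therefore $\liminf_kf(x_k)=0$. The second coordinate of $x_k$ thus tends to $1$ along a subsequence.
\end{proof}

For this $g$, condition \eqref{ACcond} fails for every $\{\ve_k\}$. At $z=0$ and $q=(0,1)$ its $k$-th term is $\sup_{u,y}\{\ve_ky-2g(u,y)\}$, which is infinite because $\inf_ug(u,y)=0$ for every $y$. Nevertheless the iterates converge to a solution for $\ve_k=1/(k+1)$, by Theorem \ref{main}(a).

Inequality \eqref{far} holds for any nonnegative convex $g$, and it shows that subanalyticity cannot be dropped from Theorem \ref{main}(a). Given any sequence satisfying $(H_\ve)$, choose $N_1<N_2<\dots$ with $\sigma_{N_j}\ge j^3$, and let
\[
g(u,y)=\sup_{j\ge1}N_j^{-1}\max\{|y|-u/j,\,0\}.
\]
This function vanishes on the same half-line and nowhere else, and $g(j,1)\le1/N_j$. Taking $U=j$ and $N=N_j$ in \eqref{far} again gives $\liminf_kf(x_k)=0$.

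The second example satisfies all the hypotheses of \cite[Theorem 4.1]{DDDP}. It uses a rotation whose speed depends on the infeasibility. A constant rotation field appears in a different nonconvergence example of Cominetti, Peypouquet and Sorin \cite{CPS}, where the parameter has unbounded variation.

\begin{Proposition}\label{rotate}
Let $\{\ve_k\}$ be nonincreasing with $1<p^*<\infty$. On $C=\R^3$ there are a continuous semialgebraic monotone plus map $F$, a nonnegative coercive semialgebraic convex function $f$, and a starting point for which the cluster points of the exact iterates form a circle of positive radius.
\end{Proposition}

\begin{proof}
Choose a fraction $a/m$ strictly between $(p^*+1)/2$ and $p^*$. After multiplying $a$ and $m$ by a large integer, we may assume that $m\ge2$ and that $b:=2a-m-1$ satisfies $b/m>p^*$. Then $m<a<b<2a$ and
\begin{equation}\label{ab}
\sum_k\ve_k^{a/m}=\infty,\qquad\sum_k\ve_k^{b/m}<\infty .
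\end{equation}
Identify $\R^3$ with $\mathbb C\times\R$. Let $P$ be the projection of $\mathbb C$ onto the closed unit disc, and let $\tau=\tau(y)$ be the projection of $y$ onto $[0,1]$. With $\varphi(\tau)=\tau^b+i\tau^a$ and $\Gamma=3(a+b)^2+\ve_0$, define
\[
F(u,y)=\big(\varphi(\tau)Pu+u-Pu,\ \Gamma\tau^m\big),\qquad f(u,y)=|u-Pu|+|y-1| .
\]
Then $S_0=\{|u|\le1,\ y\le0\}$ and $S_1=\{|u|\le1,\ y=0\}$.

{\bf The map $F$ is monotone plus.} Take $x=(u,y)$ and $x'=(u',y')$ with $y\ge y'$, so that $\tau\ge\tau':=\tau(y')$. Put
\[
\xi=Pu-Pu',\quad\zeta=u-u'-\xi,\quad Q=\tau^b|\xi|^2+|\zeta|^2,\quad E=\tau^{m-1}(\tau-\tau')^2 .
\]
The first component of $F(x)-F(x')$ is $\varphi(\tau)\xi+\zeta+(\varphi(\tau)-\varphi(\tau'))Pu'$. Firm nonexpansiveness of $P$ gives $\langle\xi,\zeta\rangle\ge0$. Since $\tau^{2a}\le\tau^b$, we obtain
\[
\langle\varphi(\tau)\xi+\zeta,\xi+\zeta\rangle\ge Q-\tau^a|\xi||\zeta|\ge\tfrac12Q .
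\]
Next, $|\varphi(\tau)-\varphi(\tau')|\le(a+b)\tau^{a-1}(\tau-\tau')$ and $2(a-1)=b+(m-1)$. Young's inequality gives
\[
|\varphi(\tau)-\varphi(\tau')|\,|\xi+\zeta|\le\tfrac18\tau^b|\xi+\zeta|^2+2(a+b)^2E\le\tfrac14Q+2(a+b)^2E .
\]
Finally $(\tau^m-\tau'^m)(y-y')\ge E$. Adding these estimates and using $|Pu'|\le1$, we get
\[
\langle F(x)-F(x'),x-x'\rangle\ge\tfrac14Q+E\ge0 .
\]
If the left-hand side vanishes, then $\zeta=0$, $\tau=\tau'$ and $\varphi(\tau)\xi=0$. Hence $F(x)=F(x')$.

{\bf The iterates.} Put $\rho_k=(\ve_k/\Gamma)^{1/m}\in(0,1)$, $u_0=1$ and $y_0=\rho_0$. Define $y_{k+1}>0$ and $u_{k+1}$ by
\begin{equation}\label{rec}
y_{k+1}+\lambda_k\Gamma y_{k+1}^m=y_k+\lambda_k\ve_k,\qquad u_{k+1}=\frac{u_k}{1+\lambda_k\varphi(y_{k+1})} .
\end{equation}
The left-hand side of the first equation increases with $y_{k+1}$, so $y_k\ge\rho_k$ implies $\rho_k\le y_{k+1}\le y_k$. Since $\rho_{k+1}\le\rho_k$, these inequalities hold for all $k$. Thus $0<y_k<1$ and $|u_k|\le1$, whence $(0,-1)\in\partial f(u_k,y_k)$. It follows that \eqref{rec} describes the exact iterates.

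From $y_{k+1}\ge\rho_k$ and \eqref{ab} we get $\sum y_k^a=\infty$. Multiplying the first equation of \eqref{rec} by $y_{k+1}^{b-m}\le1$ and using Young's inequality, we get
\[
\lambda_k\Gamma y_{k+1}^b\le y_k-y_{k+1}+\lambda_k\big(\ve_k^{b/m}+y_{k+1}^b\big).
\]
As $\Gamma>1$, this and \eqref{ab} give $\sum y_k^b<\infty$. In particular $y_k\to0$.

Because $2a>b$, we have $1\le|1+\lambda_k\varphi(y_{k+1})|^2\le1+O(y_{k+1}^b)$. So $|u_k|$ decreases to a positive limit $\rho$. In step $k$ the point $u_k$ turns clockwise through the angle
\[
\arctan\frac{\lambda_ky_{k+1}^a}{1+\lambda_ky_{k+1}^b}.
\]
These angles are positive, tend to $0$ and have infinite sum. The set of cluster points is therefore $\{(u,0):|u|=\rho\}$.
\end{proof}

\begin{Theorem}\label{class}
Fix parameters satisfying $(H_\ve)$, $(H_\lambda)$ and $(H_\eta)$, with $\{\ve_k\}$ nonincreasing. Consider the problems \eqref{P}, in all dimensions, in which $A$ and $f$ are subanalytic.
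\begin{enumerate}[(a)]
\item All generated sequences converge to a solution on all such problems with $S_1\neq\emptyset$ if and only if $p^*=1$. The equivalence remains true if only (SBP) problems or only (SMPEC) problems are considered, and also if convergence is weakened to $d(x_k,S_1)\to0$.
\item All generated sequences converge to a solution on all such problems with $S_1$ nonempty and bounded if and only if $p^*\in\{1,\infty\}$. The equivalence remains true if only (SMPEC) problems with $F$ monotone plus and $f$ coercive are considered.
\end{enumerate}
\end{Theorem}

\begin{proof}
Sufficiency follows from Theorems \ref{main}(a) and \ref{slow}. The exact iterates satisfy \eqref{step} for all tolerances, so necessity follows from Propositions \ref{escape} and \ref{rotate}. The problem in Proposition \ref{escape} is both an (SBP) and, with $F=\nabla g$, an (SMPEC).
\end{proof}

\section{Conclusion}

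With $\ve_k=1/(k+1)$, the schemes of \cite{DDDP} converge to a solution of every solvable problem with a subanalytic lower level. No exponent or constant of the problem has to be known. The common choice $\ve_k=(k+1)^{-\delta}$ with $0<\delta<1$ has no such guarantee. The following questions are not settled here.
\begin{enumerate}
\item Theorem \ref{main} does not require $\{\ve_k\}$ to be monotone, but Theorem \ref{class} does. Which nonmonotone sequences are admissible?
\item Lemma \ref{key} uses no compactness, while the identification of cluster points does. Does Theorem \ref{general} hold in Hilbert spaces, with weak convergence?
\item Can the local condition \eqref{local}, suitably rescaled, replace the global conditions in the accelerated methods of \cite{BCCH,BCH2}?
\end{enumerate}

\end{document}
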